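\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ext}{ex}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{All Extreme Points of the Local Differential Privacy Polytope,\\ and Their Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

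\begin{abstract}
The locally $\epsilon$-differentially private mechanisms with $n$ inputs and $m$ outputs form a polytope of stochastic matrices. For $m=n$, Holohan, Leith and Mason described its extreme points with $1$, $2$ or $n$ non-zero columns. We describe all extreme points, for all $n$ and $m$, through a bijection with configurations of vertices in slices of the cube. This proves their conjecture for $n=4$. We then count the extreme points asymptotically, uniformly in the ratio $n/m$. Almost all of them have the previously known two-level form when $n\le m$, and almost none do when $n>m$.
\end{abstract}

\section{Introduction}

A respondent who does not trust a data collector can randomise an answer before giving it. This idea goes back to Warner \cite{War}. Combined with differential privacy \cite{Dwo}, it has become the local model of private data analysis \cite{DJW}.

With $n$ possible answers and $m$ possible reports, a local mechanism is a stochastic matrix $A\in\R^{n\times m}$. It is $\epsilon$-differentially private if
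\begin{equation}\label{eq:dp}
a_{ij}\le e^\epsilon a_{i'j}\qquad\text{for all } i,i',j.
\end{equation}
These matrices form a polytope $\D_{n,m}$. Every convex utility attains its maximum at an extreme point, so the extreme points are the natural candidates for optimal mechanisms.

Holohan, Leith and Mason \cite{HLM} studied $\D_{n,n}$. They call an entry \emph{loose} if it takes part in no equality in \eqref{eq:dp}. Their main theorem says that a matrix without loose entries is extreme whenever its non-zero columns are linearly independent, and they obtain all extreme points with $1$, $2$ or $n$ non-zero columns. They also found an extreme point for $n=5$ outside these families, conjectured that there is none for $n=4$, and left the other numbers of columns open.

Related work has mostly identified the mechanisms that suffice for a class of utilities. Kairouz, Oh and Viswanath \cite{KOV} showed that two-level, or staircase, mechanisms suffice for sums of sublinear functions when the output alphabet is unrestricted. Nam, Park and Lee \cite{NPL} described the mechanisms that are maximal under post-processing. Binary hypothesis testing is treated in \cite{PAJL,GNCI}. Extreme points have also been studied for count mechanisms \cite{KL} and for $(0,\delta)$-privacy \cite{EJ,RVKS}. The extremality test for the star configurations of \cite{EJ} is a subset-sum condition similar to our spanning condition below. As far as we know, the cases left open in \cite{HLM} have not been settled, and the extreme points of $\D_{n,m}$ have not been counted.

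We do both. Theorem~\ref{th:class} shows that an extreme point with $k\ge2$ non-zero columns amounts to a hyperplane with positive normal, spanned by vertices of the $k$-cube, together with a spanning list of $n$ vertices of the corresponding slice. Theorem~\ref{th:count} shows that, as $\min(n,m)\to\infty$,
\[
|\ext(\D_{n,m})|=
\begin{cases}
(1+o(1))\dbinom mn\,2^{n(n-1)+1}, & n\le m,\\[3mm]
\dbinom nm\,2^{m(n-1)+1}\Bigl(\bigl(\theta(\tfrac nm-1)+o(1)\bigr)\sqrt m\Bigr)^{n-m}, & n>m.
\end{cases}
\]
Here $\theta$ is an explicit function that rises from $\theta(0)=1/\pi$ to $\theta(\infty)=1/\sqrt{2\pi}$. It follows that, for every large $k<n$, the extreme points without loose entries make up at most a fraction $(4/k)^{n-k}$ of those with $k$ non-zero columns.

The extreme points without loose entries correspond to Shapley's minimal balanced collections \cite{Sha}. These were recently counted by Bludov and Zuev \cite{BZ} and by Garc\'ia-Segador, Grabisch, Laplace Mermoud and Miranda \cite{GGLM}, and the leading term for $n\le m$ is their count. The case $n>m$ takes most of our work. It requires high moments of the number of cube edges cut by the hyperplane through random vertices. The typical normal vector of such a hyperplane is known from Nguyen and Vu \cite{NV}, but high moments are governed by exponentially rare normal vectors.

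Section~\ref{sc:not} fixes notation and states the results that we quote. Section~\ref{sc:pre} analyses the tight constraints. Section~\ref{sc:class} contains the classification and Section~\ref{sc:count} the count. Section~\ref{sc:disc} collects some consequences, and Section~\ref{sc:conc} concludes.

\section{Notation and Background}\label{sc:not}

We write $A^{(j)}$ for the $j$th column of $A$, $e_j$ for a standard basis vector, and $\one$ and $J$ for the all-ones vector and matrix. The Euclidean norm is $\|\cdot\|$. The letter $G$ denotes a standard normal variable, with density $\varphi$ and distribution function $\Phi$.

\subsection{Polyhedra and slices of the cube}

The set of extreme points of a polytope $P$ is $\ext(P)$. A point is extreme if and only if no non-zero vector is annihilated by the linear parts of all the constraints that hold with equality at that point \cite{Bar}.

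\begin{definition}
Let $k\ge2$. A hyperplane $H\subset\R^k$ is \emph{admissible} if it is the affine hull of a subset of $\{0,1\}^k$ and has a normal vector whose coordinates are all positive. Its \emph{slice} is $P_H=H\cap[0,1]^k$.
\end{definition}

An admissible hyperplane contains a non-zero point of $\{0,1\}^k$, so it equals $\{x:\ip wx=1\}$ for a unique $w>0$. A point of $P_H$ is a vertex exactly when at most one of its coordinates lies in $(0,1)$. We call the vertex \emph{fractional} if it has such a coordinate, and \emph{integral} otherwise. Fractional vertices correspond to the cube edges whose endpoints lie strictly on opposite sides of $H$.

\subsection{Differential privacy}

Throughout, $n,m\ge2$, $\epsilon>0$ and $\tau=e^\epsilon-1$. The polytope $\D_{n,m}$ consists of the non-negative $A\in\R^{n\times m}$ that satisfy $A\one=\one$ and \eqref{eq:dp}. As in \cite{HLM}, $\gamma(A)$ is the set of indices of the non-zero columns, and
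\[
\lambda(A)=\bigl\{(i,j):a_{ij}\notin\{e^\epsilon\min\nolimits_l a_{lj},\ e^{-\epsilon}\max\nolimits_l a_{lj}\}\bigr\}
\]
is the set of positions of the loose entries.

The matrices with $|\gamma(A)|=1$ are the $m$ matrices $\one e_j^T$, and they are extreme. The main theorem of \cite{HLM} states that $A\in\D_{n,n}$ is extreme if $\lambda(A)=\emptyset$ and $\rank(A)=|\gamma(A)|$.

\subsection{Random sign matrices}

A \emph{random sign matrix} has independent entries, uniform on $\{-1,1\}$. Section~\ref{sc:count} uses two published results.

\begin{theorem}[Kahn, Koml\'os and Szemer\'edi \cite{KKS}]\label{th:kks}
There is a constant $c<1$ such that an $N\times N$ random sign matrix is singular with probability $O(c^N)$.
\end{theorem}

\begin{theorem}[Nguyen and Vu {\cite[Theorem 1.4]{NV}}]\label{th:nv}
Let $u$ be a unit vector in the kernel of an $(N-1)\times N$ random sign matrix. As $N\to\infty$, $\|u\|_\infty=O(\sqrt{\log N/N})$ with probability tending to $1$, and $\sqrt N|u_1|$ converges in distribution to $|G|$.
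\end{theorem}

\section{Preliminary results}\label{sc:pre}

Requiring given columns to vanish defines a face of $\D_{n,m}$, so zero columns can be deleted without affecting extremality. In this section, $A\in\D_{n,k}$ has no zero column and $k\ge2$. By \eqref{eq:dp}, all its entries are positive. Put
\[
\mu_j=\min_i a_{ij},\qquad x_{ij}=\frac{a_{ij}/\mu_j-1}{\tau}\in[0,1].
\]
We call $X=(x_{ij})$ the \emph{normal form} of $A$. It is an affine rescaling of the matrix $\tilde A$ of \cite{HLM}. Each column of $X$ contains a $0$, and
\begin{equation}\label{eq:nf}
A=(J+\tau X)\diag(\mu),\qquad X\mu=b\one,\qquad\text{where } b=\frac{1-\ip\mu\one}{\tau}.
\end{equation}
The constraint $a_{ij}\le e^\epsilon a_{i'j}$ is tight if and only if $x_{ij}=1$ and $x_{i'j}=0$.

\begin{lemma}\label{lm:sat}
If $A$ is extreme, then each column of $X$ contains a $1$.
\end{lemma}

\begin{proof}
Otherwise no constraint is tight on some column $j$. Choose $l\ne j$, add $tA^{(l)}$ to column $j$, and subtract it from column $l$. The result lies in $\D_{n,k}$ for all small $t$ of either sign.
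\end{proof}

The next lemma is an exact test for extremality. The necessity of (i) was observed in \cite{HLM}.

\begin{lemma}\label{lm:test}
Suppose that each column of $X$ contains a $1$. Let $X_0$ consist of the rows of $X$ that lie in $\{0,1\}^k$. Then $A$ is extreme if and only if
\begin{enumerate}
\item[(i)] each row of $X$ has at most one entry in $(0,1)$, and
\item[(ii)] $\rank(X_0)=k$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each column, the tight constraints link every position where $X$ is $1$ to every position where $X$ is $0$, and both kinds occur. So a matrix $Y$ is annihilated by all tight constraints if and only if $Y\one=0$ and there is $h\in\R^k$ with
\[
y_{ij}=h_j(1+\tau x_{ij})\qquad\text{whenever }x_{ij}\in\{0,1\}.
\]
The vector $h$ is determined by $Y$.

If (i) fails, take $h=0$ and put $1$ and $-1$ in two fractional positions of one row. This is a non-zero solution, so $A$ is not extreme.

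Suppose that (i) holds. In a row with a fractional position, the equation $Y\one=0$ determines the entry in that position and places no condition on $h$. The solutions $Y$ therefore correspond bijectively to the solutions of $(J+\tau X_0)h=0$. Since $X\ne0$, we have $b>0$ in \eqref{eq:nf}. With $w=\mu/b$ we get $X_0w=\one$, and hence
\[
J+\tau X_0=X_0\,(w\one^T+\tau\Id).
\]
The last factor has eigenvalues $\tau$ and $\tau+\ip w\one$, so it is invertible. Thus $h=0$ is the only solution exactly when (ii) holds.
\end{proof}

\section{Extreme points for every value of $|\gamma(A)|$}\label{sc:class}

\subsection{Extreme points with any number of columns non-zero}

\begin{definition}
An $n\times k$ \emph{pattern} is a matrix $X$ whose rows are vertices of the slice of an admissible hyperplane $H=\{x:\ip wx=1\}$, and whose integral rows affinely span $H$. Rows may be repeated. A pattern determines $H$ and $w$, and we set
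\[
A(X)=\frac{(J+\tau X)\diag(w)}{\ip w\one+\tau}.
\]
\end{definition}

\begin{theorem}\label{th:class}
Let $\Gamma\subseteq\{1,\dots,m\}$ have $k\ge2$ elements. Placing $A(X)$ in the columns $\Gamma$, with zeros elsewhere, is a bijection from the $n\times k$ patterns onto
\[
\{A\in\ext(\D_{n,m}):\gamma(A)=\Gamma\}.
\]
The loose entries are at the positions where $0<x_{ij}<1$.
\end{theorem}

\begin{proof}
We may assume that $m=k$. Let $A$ be extreme, with normal form $X$. By Lemma~\ref{lm:sat}, Lemma~\ref{lm:test} applies. The rows of $X$ lie on $H=\{x:\ip wx=1\}$, where $w=\mu/b>0$. Since $0\notin H$, condition (ii) says that the rows of $X_0$ affinely span $H$, so $H$ is admissible. Condition (i) says that all rows are vertices of $P_H$. Hence $X$ is a pattern. From $\mu=bw$ and $\ip\mu\one+\tau b=1$ we get $b=1/(\ip w\one+\tau)$, so $A=A(X)$.

Conversely, let $X$ be a pattern. Each column of $X_0$ contains both $0$ and $1$. Otherwise $H$ would be a hyperplane $x_j=\text{constant}$, which is impossible because $w>0$ and $k\ge2$. The matrix $A(X)$ is positive, is stochastic because $Xw=\one$, and satisfies \eqref{eq:dp}. Its normal form is $X$, so the map is injective, and Lemma~\ref{lm:test} shows that $A(X)$ is extreme.

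Finally, column $j$ has minimum $\mu_j$ and maximum $e^\epsilon\mu_j$. So $a_{ij}$ is loose exactly when $x_{ij}\notin\{0,1\}$.
\end{proof}

The main theorem of \cite{HLM} corresponds to the patterns all of whose rows are integral.

\subsection{Extreme points with at most four columns non-zero}

For small $k$ the admissible hyperplanes can be listed by hand. Hyperplanes spanned by cube vertices have been enumerated by computer up to dimension $8$ \cite{AA}.

\begin{corollary}\label{cr:small}
For $k\le4$, the admissible hyperplanes are the following.
\begin{enumerate}
\item[(a)] The hyperplanes $x_1+\dots+x_k=j$, for integers $1\le j<k$. Their slices have no fractional vertex.
\item[(b)] For $k=4$ only, the eight images of $2x_1+x_2+x_3+x_4=2$ under permutations of the coordinates and the map $x\mapsto\one-x$. The slice of this hyperplane has the seven vertices
\[
e_1,\qquad e_i+e_j\ \ (2\le i<j\le4),\qquad \tfrac12e_1+e_j\ \ (2\le j\le4).
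\]
\end{enumerate}
\end{corollary}

\begin{proof}
Take $k$ integral points that span $H$, and view them as subsets of $\{1,\dots,k\}$. Since $w>0$, none contains another. For $k=2$ they are the two singletons. Three pairwise incomparable subsets of a three-element set are either all singletons or all pairs, which settles $k=3$.

Let $k=4$. If one of the sets is a singleton, say $\{1\}$, the other three lie in $\{2,3,4\}$ and are all singletons or all pairs. This gives $\sum_jx_j=1$ or $2x_1+x_2+x_3+x_4=2$. If one of the sets is a triple, we first apply $x\mapsto\one-x$, which preserves admissibility. Otherwise all four sets are pairs, and $H$ is $\sum_jx_j=2$.

The vertices are read off from the equations, and in each case the integral ones span the hyperplane.
\end{proof}

\begin{example}
The exceptional extreme point found in \cite{HLM} comes from $x_1+x_2+2x_3+x_4=2$. Its pattern lists the four integral vertices, followed by $(0,0,\frac12,1)$.
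\end{example}

\begin{example}
Let $s_j$ be the number of surjections from an $n$-set onto a $j$-set. We sort patterns by their sets of distinct rows. There are $s_2$ patterns for $k=2$ and $2s_3$ for $k=3$. For $k=4$, the two simplices give $2s_4$, the octahedron gives $12s_4+6s_5+s_6$, and the slices in (b) give $8(s_4+3s_5+3s_6+s_7)$. Allowing for the choice of $\Gamma$, we obtain
\[
|\ext(\D_{n,4})|=8\cdot7^n-31\cdot6^n+48\cdot5^n-33\cdot4^n+21\cdot2^n-16.
\]
In particular, $\D_{4,4}$ has $904$ extreme points.
\end{example}

\subsection{Extreme points with loose entries}

The bound $|\lambda(A)|\le n-|\gamma(A)|$ appears in \cite{HLM}. We can now say exactly which values occur.

\begin{corollary}\label{cr:loose}
Let $2\le k\le\min(n,m)$. On the extreme points with $|\gamma(A)|=k$, the set of values of $|\lambda(A)|$ is $\{0\}$ if $k\le3$, and $\{0,1,\dots,n-k\}$ if $k\ge4$.

In particular, the conjecture of \cite{HLM} holds: the extreme points of $\D_{4,4}$ are the matrices $\one e_j^T$ and the matrices with $\lambda(A)=\emptyset$ and $\rank(A)=|\gamma(A)|$.
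\end{corollary}

\begin{proof}
A pattern has at least $k$ integral rows, and for $k\le3$ it has no others. For $k\ge4$, the hyperplane $2x_1+x_2+\dots+x_k=2$ is spanned by $e_1$ and the points $e_i+e_j$ with $2\le i<j\le k$. Its slice has the fractional vertex $\frac12e_1+e_2$, which may be used in any number of rows up to $n-k$.

For $n=4$ it follows that no extreme point with $k\ge2$ has a loose entry. When there are no loose entries, $X_0=X$, and the proof of Lemma~\ref{lm:test} shows that (ii) is equivalent to $\rank(A)=k$.
\end{proof}

\section{The number of extreme points}\label{sc:count}

Let $B(n,k)$ be the number of $n\times k$ patterns, with $B(n,1)=1$. By Theorem~\ref{th:class},
\begin{equation}\label{eq:sum}
|\ext(\D_{n,m})|=\sum_{k=1}^{\min(n,m)}\binom mk B(n,k).
\end{equation}
We shall compare $B(n,k)$ with
\[
W(n,k)=\binom nk\,2^{k(n-1)+1}\,k^{(n-k)/2}.
\]
In this section $N=k+1$, the vector $x$ is uniform on $\{-1,1\}^N$, and limits are taken as $k\to\infty$ unless we say otherwise.

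\subsection{Reduction to a random hyperplane}

Let $u\in\R^N$ be a unit vector with $u_1,\dots,u_k\ne0$, and consider the hyperplane $\sum_{j\le k}u_jy_j+u_N=0$ in $\R^k$. Let $z$ be the number of vertices of $[-1,1]^k$ on it. Let $f$ be the number of edges whose endpoints it strictly separates. Define
\[
F(u)=\frac{f}{2^k\sqrt k},\qquad \Psi(u)=\frac{f+kz/2}{2^k\sqrt k}.
\]

Choose signs $\sigma_j\in\{-1,1\}$ with $\sigma_ju_j=|u_j|$. Orient each edge in direction $j$ so that $\sigma_jy_j$ increases, and sum the increments of $\sgn(\sum_{j\le k} u_jy_j+u_N)$ over all edges, with $\sgn0=0$. A separated edge contributes $2$, an edge with an endpoint on the hyperplane contributes $1$, and no edge lies in the hyperplane. The total is $2f+kz$. Collecting the same sum by vertices, and using the symmetry $x\mapsto-x$, gives
\begin{equation}\label{eq:psi}
\Psi(u)=\frac1{2\sqrt k}\,\E\Bigl[\sgn\ip xu\sum_{j\le k}\sigma_jx_j\Bigr]\le\frac12,
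\qquad
F(u)=\Psi(u)-\frac{\sqrt k}2\,\Prob(\ip xu=0).
\end{equation}
The first identity is the usual formula for the total influence of a monotone function \cite{OD}, and the inequality is Cauchy--Schwarz.

Let $M$ be a $k\times N$ random sign matrix. Call $M$ \emph{regular} if it has rank $k$ and its unit kernel vector $u$, defined up to sign, has $u_1,\dots,u_k\ne0$. By Cramer's rule and Theorem~\ref{th:kks}, $M$ is regular with probability $1-o(1)$. We regard $F=F(u)$ and $\Psi=\Psi(u)$ as random variables, and set both to $0$ when $M$ is not regular.

The column flips in the next proof are the device used in \cite{BZ} to count balanced collections.

\begin{lemma}\label{lm:red}
For $k\ge2$ we have $B(k,k)=W(k,k)\,\Prob(M\text{ is regular})$. If $d=n-k\ge1$, then
\[
W(n,k)\,\E F^d\le B(n,k)\le W(n,k)\,\E\Psi^d .
\]
The left side is exactly the number of patterns with $d$ fractional rows. At most $W(n,k)k^{-d}$ patterns have no fractional row.
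\end{lemma}

\begin{proof}
Changing the signs of rows does not change the kernel, so we may take $M=[\,2X-J\ \ \one\,]$ with $X$ uniform on $\{0,1\}^{k\times k}$. Then $X$ is a pattern if and only if $M$ is regular and $u_1,\dots,u_k$ have the same sign.

The $2^k$ sign changes of the first $k$ columns act freely, and they preserve regularity, $f$ and $z$. Each regular orbit contains exactly two patterns. So for any function $h$,
\[
\sum_{k\times k\text{ patterns}}h(f,z)=2^{k^2-k+1}\,\E\bigl[h(f,z);\ M\text{ regular}\bigr].
\]
Taking $h=1$ gives the first claim.

Every $n\times k$ pattern is obtained by choosing $k$ rows, filling them with a $k\times k$ pattern, and filling each other row with one of the $f+z$ vertices of its slice. If all the other rows are fractional, this description is unique. Now take $h=f^d$, $(f+z)^d$ and $z^d$ in turn. The claims follow from
\[
\binom nk2^{k^2-k+1}(2^k\sqrt k)^d=W(n,k),\qquad f+z\le2^k\sqrt k\,\Psi,\qquad z\le\frac{2^k\sqrt k}{k},
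\]
where the last inequality comes from $\Psi\le\frac12$.
\end{proof}

\subsection{The number of vertices of a slice}

Let $K=\lfloor\sqrt N\rfloor$. The \emph{head} of $v\in\R^N$ consists of its $K$ coordinates of largest absolute value, with ties broken by index. The other coordinates form its \emph{tail} $v'$, and each has absolute value at most $\|v\|/\sqrt K$. Put
\[
\rho(v)=\|v'\|,\qquad r(v)=\frac{\|v'\|_1}{\sqrt N\,\|v'\|}\le1\quad(v'\ne0).
\]
The numbers $\|v'\|$ and $\|v'\|_1$ are the distances, in the two norms, from $v$ to the vectors with at most $K$ non-zero coordinates. Hence $\rho(v)$ and $\|v'\|_1/\sqrt N$ are $1$-Lipschitz for the Euclidean norm. Let $\rho_0=10^{-3}$ and
\[
U=\{u\in\Sph^{N-1}:\rho(u)\ge\rho_0,\ r(u)\ge\tfrac12\}.
\]

\begin{lemma}\label{lm:slice}
\begin{enumerate}
\item[(i)] Uniformly for $u\in U$, $\Psi(u)\le r(u)/\sqrt{2\pi}+o(1)$. For large $k$ and all $u\notin U$, $\Psi(u)\le1/\pi$.
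\item[(ii)] Along any sequence with $\|u\|_\infty\to0$, $\Psi(u)=\|u\|_1/\sqrt{2\pi N}+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\ip xu=S+R$, where $S$ comes from the head and $R$ from the tail. Let $T=N^{-1/2}\sum\sigma_jx_j$, summed over the tail. Then $S$ is independent of $(R,T)$. Since $K=o(N)$, \eqref{eq:psi} gives
\[
2\Psi(u)=\E[\sgn(S+R)\,T]+o(1).
\]

Consider a sequence of vectors with $\rho=\rho(u)\ge\rho_0$. Pass to a subsequence along which $r(u)\to r$ and $S/\rho$ converges in distribution to some $S_\infty$. The tail coordinates tend to zero uniformly. By Lindeberg's theorem, $(R/\rho,T)$ converges to a Gaussian pair $(G,G')$ with unit variances and covariance $r$, which we take independent of $S_\infty$. Since $T$ is bounded in $L^2$ and $S_\infty+G\ne0$ almost surely,
\[
2\Psi(u)\to\E[\sgn(S_\infty+G)\,G']=2r\,\E\varphi(S_\infty)\le\frac{2r}{\sqrt{2\pi}}.
\]
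As $1/(2\sqrt{2\pi})<1/\pi$, this proves (i) for $\rho(u)\ge\rho_0$. The same argument with an empty head proves (ii).

Now let $\rho(u)<\rho_0$. We have $\E S^4\le3(\E S^2)^2$, so the Paley--Zygmund inequality gives $\Prob(S^2\ge\E S^2/9)\ge64/243>1/4$. Hence $\Prob(|S|<\frac14)\le\frac34$. For any fixed value of $S$, the conditional expectation of $\sgn(S+R)T$ is at most $\E|T|=\sqrt{2/\pi}+o(1)$. If $|S|\ge\frac14$, we may subtract $\sgn(S)T$, which has conditional mean zero. The conditional expectation is then at most $2\,\Prob(|R|\ge\frac14)^{1/2}\le8\rho_0$. Altogether, for large $k$,
\[
2\Psi(u)\le\tfrac34\sqrt{2/\pi}+8\rho_0+o(1)<0.61<2/\pi.\qedhere
\]
\end{proof}

\subsection{Moments on the sphere}

We shall show that the high moments of $F$ and $\Psi$ behave as if $u$ were uniform on the sphere. We first compute what this predicts. Let
\[
\Lambda(s)=\log\E e^{s|G|}=s^2/2+\log(2\Phi(s)),
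\]
and for $0<\alpha<\infty$ define
\begin{equation}\label{eq:theta}
\theta(\alpha)=\frac{\alpha\,(1+\alpha)^{-(1+\alpha)/(2\alpha)}}{\sqrt{2\pi e}}\ \min_{s>0}\frac{e^{\Lambda(s)/\alpha}}{s}.
\end{equation}
Set $\theta(0)=1/\pi$ and $\theta(\infty)=1/\sqrt{2\pi}$.

\begin{definition}
Let $L=\sqrt N/\log N$ and $\eta_0=\exp(-N^{0.9})$. A vector $v\in\Sph^{N-1}$ is \emph{generic} if $N^{-2}\le|v_j|\le1/L$ for all $j$, and
\begin{equation}\label{eq:gen}
\int_{|t|>L}\ \prod_{j\notin I}|\cos(tv_j)|\;e^{-\eta_0^2t^2/2}\dd t\le N^{-10}
\end{equation}
for every set $I$ of at most four indices.
\end{definition}

\begin{lemma}\label{lm:sphere}
Let $\omega$ be uniform on $\Sph^{N-1}$, and let $d/N\to\alpha\in(0,\infty)$. Then
\[
\E\Bigl(\frac{\|\omega\|_1}{\sqrt{2\pi N}}\Bigr)^d
\qquad\text{and}\qquad
\E\Bigl[\Bigl(\frac{\|\omega\|_1}{\sqrt{2\pi N}}\Bigr)^d;\ \omega\text{ generic}\Bigr]
\]
both equal $(\theta(\alpha)+o(1))^d$. The function $\theta$ is continuous and non-decreasing on $[0,\infty]$.
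\end{lemma}

\begin{proof}
The function $s\Lambda'(s)$ increases continuously from $0$ to $\infty$. The minimum in \eqref{eq:theta} is attained at the solution $s$ of $s\Lambda'(s)=\alpha$, which we now fix.

Write $\omega=g/\|g\|$ with $g$ a standard Gaussian vector, so that $\omega$ and $\|g\|$ are independent. By Stirling's formula,
\[
\E\|g\|^d=2^{d/2}\frac{\Gamma((N+d)/2)}{\Gamma(N/2)}=e^{o(N)}(N/e)^{d/2}(1+\alpha)^{(N+d)/2}.
\]
It therefore suffices to show that $\E\|g\|_1^d$, with or without the restriction to generic $\omega$, equals
\begin{equation}\label{eq:target}
e^{o(N)}\Bigl(\frac d{es}\Bigr)^de^{N\Lambda(s)}.
\end{equation}
The upper bound follows from $t^d\le(d/(es))^de^{st}$ for $t\ge0$.

For the lower bound, let $\mathbb Q$ be the law under which the $g_j$ are independent with density $e^{s|t|-\Lambda(s)}\varphi(t)$. The restricted moment equals
\[
e^{N\Lambda(s)}\,\E_{\mathbb Q}\bigl[\|g\|_1^d\,e^{-s\|g\|_1};\ \omega\text{ generic}\bigr].
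\]
Under $\mathbb Q$, $\|g\|_1/N\to\Lambda'(s)=\alpha/s$ in probability. So \eqref{eq:target} follows once we show that $\mathbb Q(\omega\text{ generic})\to1$.

The tilted density is bounded and has Gaussian tails. Hence there are constants $c,C>0$ such that, with $\mathbb Q$-probability $1-o(1)$,
\[
c\sqrt N\le\|g\|\le C\sqrt N,\qquad CN^{-3/2}\le|g_j|\le c\log N\quad\text{for all }j.
\]
On this event the coordinates of $\omega$ satisfy the required bounds. After rescaling $t$ by $\|g\|$, the integral in \eqref{eq:gen} is at most
\[
C\sqrt N\int_{|t|>1/(C\log N)}\ \prod_{j\notin I}|\cos(tg_j)|\;e^{-\eta_0^2t^2/2}\dd t.
\]
Because $g_1$ has a density, there is $c'>0$ with
\[
\E_{\mathbb Q}|\cos(tg_1)|\le\Bigl(\frac{1+\E_{\mathbb Q}\cos(2tg_1)}2\Bigr)^{1/2}\le1-c'\min(t^2,1).
\]
By independence, the preceding bound has expectation $O(\sqrt N/\eta_0)\exp(-c''N/\log^2N)$ for some $c''>0$. This is smaller than every power of $N$. Markov's inequality and a union bound over the $O(N^4)$ sets $I$ show that $\mathbb Q(\omega\text{ generic})\to1$.

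On $(0,\infty)$, $\theta$ is continuous because $s$ depends continuously on $\alpha$. It is non-decreasing because it is a limit of $L^d$ norms. As $\alpha\to0$, we have $\alpha/s\to\Lambda'(0)=\sqrt{2/\pi}$ and $\Lambda(s)/\alpha\to1$, so $\theta(\alpha)\to1/\pi$. As $\alpha\to\infty$, we have $s\sim\sqrt\alpha$ and $\Lambda(s)/\alpha\to\frac12$, so $\theta(\alpha)\to1/\sqrt{2\pi}$.
\end{proof}

\subsection{An upper bound for high moments}

We compare $u$ with $\omega$ by integrating over approximate kernel vectors, in the spirit of the Kac--Rice formula \cite{AW}. For $v\in\R^N$ and $\eta>0$, put
\[
Z_\eta(v)=\E\exp\bigl(-\ip xv^2/2\eta^2\bigr).
\]
Let $\Prob_v$ be the law on $\{-1,1\}^N$ with density $\exp(-\ip xv^2/2\eta^2)/Z_\eta(v)$ relative to the uniform law. We use the same symbol when the rows of $M$ are drawn independently from this law. For any function $h$,
\begin{equation}\label{eq:tilt}
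\E\bigl[h(M)\,e^{-\|Mv\|^2/2\eta^2}\bigr]=Z_\eta(v)^k\,\E_v\,h(M).
\end{equation}
By Stirling's formula, the surface areas of the spheres that we need satisfy
\begin{equation}\label{eq:area}
|\Sph^{N-1}|,\ |\Sph^{N-K-1}|=e^{o(N)}(2\pi)^{N/2}/\sqrt{N!}.
\end{equation}
Let $\mathcal E_j(M)$ be the $j$th elementary symmetric function of the squared singular values of $M$.

\begin{lemma}\label{lm:minors}
For all $v$ and $\eta$, and $0\le j\le k$, we have $\E_v\,\mathcal E_j(M)\le j!\binom kj\binom Nj$.
\end{lemma}

\begin{proof}
Let $\Sigma=\E_v\,xx^T$. By the Cauchy--Binet formula, $\mathcal E_j(M)$ is the sum of the squares of the $j\times j$ minors of $M$. Expanding the determinant shows that a minor with column set $I$ has mean square $j!\det\Sigma_{I,I}$. The sum of $\det\Sigma_{I,I}$ over $I$ is the $j$th elementary symmetric function of the eigenvalues of $\Sigma$. Since $\tr\Sigma=N$, Maclaurin's inequality bounds it by $\binom Nj$.
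\end{proof}

\begin{lemma}\label{lm:upper}
If $d/k\to\alpha\in(0,\infty)$, then $\limsup(\E\Psi^d)^{1/d}\le\theta(\alpha)$.
\end{lemma}

\begin{proof}
Let $Y=r(u)/\sqrt{2\pi}$ if $M$ is regular and $u\in U$, and let $Y=0$ otherwise. By Lemma~\ref{lm:slice}, $\Psi\le\max(1/\pi,Y)+o(1)$. Since $\theta(\alpha)\ge1/\pi$, it suffices to prove the bound for $Y$.

Fix a small $\delta>0$. Put $\eta=\delta^2$ and $\Delta=\det(M^TM+\delta^2N\Id)$. Since $Mv=M(v-u)$,
\[
\int_{\R^N}\exp\Bigl(-\frac{\|Mv\|^2}{2\eta^2}-\frac{N\|v-u\|^2}{2\delta^2}\Bigr)\dd v=(2\pi)^{N/2}\eta^N\Delta^{-1/2}.
\]
The integrand is proportional to a Gaussian density with mean $u$ and covariance at most $(\delta^2/N)\Id$. By Markov's inequality, at least half of its mass lies within distance $2\delta$ of $u$. Hence
\[
1\le2(2\pi)^{-N/2}\eta^{-N}\Delta^{1/2}\int_{\|v-u\|\le2\delta}e^{-\|Mv\|^2/2\eta^2}\dd v.
\]
Let $u\in U$ and $\|v-u\|\le2\delta$. For small $\delta$, the Lipschitz properties noted above show that $v$ lies in
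\[
\Omega=\{v:\|v\|\le2,\ \rho(v)\ge\rho_0/2\},
\]
and that $r(u)\le(1+C\delta)r(v)$ with an absolute constant $C$. Multiplying by $Y^d$, averaging over $M$ and using \eqref{eq:tilt}, we obtain
\begin{equation}\label{eq:up}
\E Y^d\le2(1+C\delta)^d(2\pi)^{-N/2}\eta^{-N}\int_\Omega\Bigl(\frac{r(v)}{\sqrt{2\pi}}\Bigr)^dZ_\eta(v)^k\,\E_v\Delta^{1/2}\dd v.
\end{equation}

We estimate the factors in turn. First, Lemma~\ref{lm:minors} and the substitution $i=N-j$ give
\[
\E_v\Delta=\sum_{j=0}^k(\delta^2N)^{N-j}\,\E_v\mathcal E_j(M)\le N!\sum_{i\ge0}\frac{(\delta N)^{2i}}{(i!)^2}\le N!\,e^{2\delta N}.
\]
So $\E_v\Delta^{1/2}\le\sqrt{N!}\,e^{\delta N}$.

Second, $Z_\eta(v)=\E\prod_j\cos(Gv_j/\eta)$. We bound the factors from the head by $1$ in absolute value. On the tail we use $0\le\cos t\le e^{-t^2/2}$ for $|t|\le1$. Uniformly on $\Omega$, this gives
\[
Z_\eta(v)\le\E e^{-G^2\rho(v)^2/2\eta^2}+\Prob\bigl(|G|>\eta\sqrt K/2\bigr)\le(1+o(1))\frac\eta{\rho(v)}.
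\]

Third, split $\Omega$ according to the position of the head. Integrate the head over $[-2,2]^K$, and use polar coordinates for the tail. With $\omega$ uniform on $\Sph^{N-K-1}$,
\[
\int_\Omega\Bigl(\frac{r(v)}{\sqrt{2\pi}}\Bigr)^d\rho(v)^{-k}\dd v
\le\binom NK4^K\,|\Sph^{N-K-1}|\ \E\Bigl(\frac{\|\omega\|_1}{\sqrt{2\pi N}}\Bigr)^d\int_{\rho_0/2}^2\rho^{-K}\dd\rho.
\]
By Lemma~\ref{lm:sphere} in dimension $N-K$, the right side is at most $e^{o(N)}|\Sph^{N-K-1}|\,\theta(\alpha)^d$.

Substituting these three estimates and \eqref{eq:area} into \eqref{eq:up} yields
\[
\E Y^d\le e^{o(N)}(1+C\delta)^de^{\delta N}\theta(\alpha)^d.
\]
Take $d$th roots, let $k\to\infty$, and then let $\delta\to0$.
\end{proof}

\subsection{A lower bound for high moments}

For the lower bound we need an approximate kernel vector to be close to the true one. We therefore use the much smaller width $\eta=\eta_0$ in $\Prob_v$ throughout this subsection. All estimates are uniform over generic $v$.

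\begin{lemma}\label{lm:row}
Let $v$ be generic. Then $Z_\eta(v)=(1+o(1))\eta$ for $\eta\in\{\eta_0,1/N\}$. Moreover, there is an absolute constant $C_1$ such that, for large $N$ and every orthogonal projection $\Pi$ of rank $\ell\ge2$,
\[
\E_v\|\Pi x\|^2\ge\tfrac12,\qquad \E_v\bigl(\|\Pi x\|^2-\ell\bigr)^2\le C_1\ell.
\]
\end{lemma}

\begin{proof}
Write $x_I=\prod_{j\in I}x_j$, where $|I|\le4$. By Fourier inversion,
\[
\E\bigl[x_I\,e^{-\ip xv^2/2\eta^2}\bigr]=\frac\eta{\sqrt{2\pi}}\int_\R\ \prod_{j\in I}\bigl(\mathrm i\sin(tv_j)\bigr)\prod_{j\notin I}\cos(tv_j)\;e^{-\eta^2t^2/2}\dd t.
\]
Since $\eta\ge\eta_0$, the range $|t|>L$ contributes at most $N^{-10}$ to the integral in absolute value. For $|t|\le L$, the product of cosines lies between $0$ and $\exp(-(1-4L^{-2})t^2/2)$, and for fixed $t$ it tends to $e^{-t^2/2}$. With $I=\emptyset$, dominated convergence gives $Z_\eta(v)=(1+o(1))\eta$.

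Using $|\sin(tv_j)|\le|tv_j|$, and the second and fourth moments of $G$, we also get
\[
|\E_v\,x_I|\le
\begin{cases}
(1+o(1))\prod_{j\in I}|v_j|+N^{-10},&|I|=2,\\
(3+o(1))\prod_{j\in I}|v_j|+N^{-10},&|I|=4.
\end{cases}
\]
The first line shows that $\E_v\,xx^T-\Id$ has Hilbert--Schmidt norm at most $1+o(1)$. The Hilbert--Schmidt norm of $\Pi$ is $\sqrt\ell$. Hence $\E_v\|\Pi x\|^2\ge\ell-(1+o(1))\sqrt\ell\ge\frac12$.

Put $\beta_j=|v_j|+N^{-1/2}$. Then $\|\beta\|\le2$, and $|\E_v\,x_I|\le4\prod_{j\in I}\beta_j$ for $|I|\in\{2,4\}$ and large $N$. If $\Pi=(p_{ij})$, then $\|\Pi x\|^2-\ell=\sum_{i\ne j}p_{ij}x_ix_j$. Expand the square, and group the terms according to whether the two index pairs share two, one or no indices. This gives
\[
\E_v\bigl(\|\Pi x\|^2-\ell\bigr)^2\le2\sum_{i,j}p_{ij}^2+16\sum_i\Bigl(\sum_j|p_{ij}|\beta_j\Bigr)^2+4\Bigl(\sum_{i,j}|p_{ij}|\beta_i\beta_j\Bigr)^2.
\]
By Cauchy--Schwarz, each term is at most a constant times $\sum p_{ij}^2=\ell$.
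\end{proof}

For generic $v$, let $\mathcal M_v$ be the set of $k\times N$ sign matrices $M$ such that
\[
\det(MM^T)\ge N!\,e^{-N^{0.8}},\qquad\text{and}\qquad\|u-v\|\le N^{-3}\ \text{ for a unit vector }u\in\ker M.
\]

\begin{lemma}\label{lm:plant}
Let $v$ be generic. Then $\Prob_v(\mathcal M_v)\ge e^{-o(N)}$. Every $M\in\mathcal M_v$ is regular and satisfies $F=\|v\|_1/\sqrt{2\pi N}+o(1)$.
\end{lemma}

\begin{proof}
The determinant $\det(MM^T)$ is the product of the squared distances from each row to the span of the earlier rows. Expose the rows one at a time. As long as they are linearly independent, these squared distances have the form $\|\Pi x\|^2$, where $\Pi$ has rank $\ell=N,N-1,\dots,2$. By Lemma~\ref{lm:row}, Chebyshev's inequality and the bound $\|\Pi x\|^2\le N$,
\[
\Prob_v\bigl(\|\Pi x\|^2\ge\ell-\ell^{3/4}\bigr)\ge1-C_1\ell^{-1/2},\qquad
\Prob_v\bigl(\|\Pi x\|^2\ge\tfrac14\bigr)\ge\frac1{4N}.
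\]
Use the first estimate for $\ell>\sqrt N$ and the second for $\ell\le\sqrt N$. It follows that
\begin{equation}\label{eq:det}
\det(MM^T)\ge N!\,e^{-O(N^{3/4})}\quad\text{with probability at least }e^{-O(\sqrt N\log N)}.
\end{equation}

We discard two much rarer events. By Lemma~\ref{lm:minors}, $\E_v\mathcal E_{k-1}(M)\le N\cdot N!$. So $\mathcal E_{k-1}(M)\le N!\,e^{N^{0.8}}$ except with probability at most $Ne^{-N^{0.8}}$. Also,
\[
\Prob_v(|\ip xv|>N\eta_0)\le e^{-N^2/2}/Z_{\eta_0}(v)\le e^{-N},
\]
so $\|Mv\|\le N^2\eta_0$ except with probability at most $Ne^{-N}$.

With probability $e^{-o(N)}$, these two bounds and the determinant bound in \eqref{eq:det} all hold. In that case the square of the $k$th singular value of $M$ is at least
\[
\det(MM^T)/\mathcal E_{k-1}(M)\ge e^{-2N^{0.8}}.
\]
The distance from $v$ to $\ker M$ is then at most $N^2\eta_0e^{N^{0.8}}=o(N^{-3})$, and so $M\in\mathcal M_v$.

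Finally, let $M\in\mathcal M_v$. Since $|v_j|\ge N^{-2}$, no coordinate of $u$ vanishes, and $M$ is regular. For uniform $x$,
\[
\Prob(\ip xu=0)\le\Prob(|\ip xv|\le1/N)\le e^{1/2}Z_{1/N}(v)=O(1/N).
\]
As $\|u\|_\infty\to0$, the formula for $F$ follows from \eqref{eq:psi} and Lemma~\ref{lm:slice}(ii).
\end{proof}

\begin{lemma}\label{lm:lower}
If $d/k\to\alpha\in(0,\infty)$, then $\liminf(\E F^d)^{1/d}\ge\theta(\alpha)$.
\end{lemma}

\begin{proof}
Fix a matrix $M$ that belongs to some $\mathcal M_v$. The vectors $v$ with $M\in\mathcal M_v$ lie in two caps of radius $N^{-3}$ around $\pm u$. Orthogonal projection onto $u^\perp$ is injective on each cap, has Jacobian at least $\frac12$ there, and does not change $Mv$. So, for $\omega$ uniform on $\Sph^{N-1}$,
\[
\E_\omega\bigl[e^{-\|M\omega\|^2/2\eta_0^2};\ \omega\text{ generic},\ M\in\mathcal M_\omega\bigr]
\le\frac{4(2\pi)^{k/2}\eta_0^k}{|\Sph^{N-1}|\sqrt{\det(MM^T)}}\le e^{o(N)}\eta_0^k,
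\]
where we used \eqref{eq:area}. For every other $M$ the left side is zero.

Multiply by $F^d$, average over a uniform $M$, and exchange the two expectations. By \eqref{eq:tilt} and Lemma~\ref{lm:plant},
\[
e^{o(N)}\eta_0^k\,\E F^d\ge\E_\omega\Bigl[Z_{\eta_0}(\omega)^k\,\Prob_\omega(\mathcal M_\omega)\Bigl(\frac{\|\omega\|_1}{\sqrt{2\pi N}}-o(1)\Bigr)_+^d;\ \omega\text{ generic}\Bigr].
\]
By Lemmas~\ref{lm:row} and~\ref{lm:plant}, $Z_{\eta_0}(\omega)^k\,\Prob_\omega(\mathcal M_\omega)\ge e^{-o(N)}\eta_0^k$. Cancel $\eta_0^k$ and take $d$th roots. By Minkowski's inequality, the additive $o(1)$ changes the root by $o(1)$. Lemma~\ref{lm:sphere} completes the proof.
\end{proof}

\subsection{The count}

\begin{theorem}\label{th:mom}
As $k\to\infty$, uniformly over all integers $d\ge1$, both $(\E F^d)^{1/d}$ and $(\E\Psi^d)^{1/d}$ equal $\theta(d/k)+o(1)$. Consequently, uniformly over $n>k$,
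\[
B(n,k)=W(n,k)\,\bigl(\theta(\tfrac nk-1)+o(1)\bigr)^{n-k}.
\]
\end{theorem}

\begin{proof}
Since $\theta$ is continuous on the compact interval $[0,\infty]$, it suffices to treat sequences with $d/k\to\alpha\in[0,\infty]$. Recall that $F\le\Psi$ and that $L^d$ norms increase with $d$. For $0<\alpha<\infty$, apply Lemmas~\ref{lm:upper} and~\ref{lm:lower}.

Let $\alpha=\infty$. The lower bound follows by comparison with large finite $\alpha$. The upper bound holds because $\Psi\le1/\sqrt{2\pi}+o(1)$, by Lemma~\ref{lm:slice}(i).

Let $\alpha=0$. The upper bound follows by comparison with small positive $\alpha$. For the lower bound it suffices to show that $\liminf\E F\ge1/\pi$. If $\ip xu=0$, then appending the row $x$ to $M$ gives a singular matrix. So \eqref{eq:psi} and Theorem~\ref{th:kks} give $\E F=\E\Psi-o(1)$. By Theorem~\ref{th:nv}, Lemma~\ref{lm:slice}(ii), the symmetry between the coordinates, and Fatou's lemma,
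\[
\E\Psi=\frac{\E\sqrt N|u_1|}{\sqrt{2\pi}}+o(1)\ge\frac{\E|G|}{\sqrt{2\pi}}-o(1)=\frac1\pi-o(1).
\]

The formula for $B(n,k)$ now follows from Lemma~\ref{lm:red}.
\end{proof}

\begin{theorem}\label{th:count}
The number $|\ext(\D_{n,m})|$ does not depend on $\epsilon>0$. As $\min(n,m)\to\infty$, uniformly in the other parameter,
\[
|\ext(\D_{n,m})|=
\begin{cases}
(1+o(1))\dbinom mn\,2^{n(n-1)+1}, & n\le m,\\[3mm]
\dbinom nm\,2^{m(n-1)+1}\Bigl(\bigl(\theta(\tfrac nm-1)+o(1)\bigr)\sqrt m\Bigr)^{n-m}, & n>m,
\end{cases}
\]
where $\theta$ is given by \eqref{eq:theta}. In both cases, a fraction $1-o(1)$ of the extreme points have exactly $\min(n,m)$ non-zero columns.
\end{theorem}

\begin{proof}
Formula \eqref{eq:sum} does not involve $\epsilon$. Since $\Psi\le\frac12$, Lemma~\ref{lm:red} bounds its $k$th term by
\[
T_k=\binom mkW(n,k)\,2^{-(n-k)}.
\]
This bound also holds for $k=1$. From the definition of $W$,
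\begin{equation}\label{eq:ratio}
T_{k-1}/T_k\le k^{5/2}\,2^{-n}\qquad(2\le k\le\min(n,m)).
\end{equation}

If $n\le m$, the term $k=n$ is $(1-o(1))T_n$ by Lemma~\ref{lm:red}. By \eqref{eq:ratio}, the other terms sum to $o(T_n)$.

If $n=m+d$ with $d\ge1$, the term $k=m$ is given by Theorem~\ref{th:mom}. Since $\theta\ge1/\pi$, it is at least $(0.3)^dW(n,m)$ for large $m$. By \eqref{eq:ratio}, the other terms sum to
\[
O(m^{5/2}2^{-n})\,T_m=O(m^{5/2}2^{-m})\,4^{-d}\,W(n,m),
\]
which is negligible in comparison.
\end{proof}

We can now measure how much of the polytope has the form described in \cite{HLM}.

\begin{corollary}\label{cr:share}
\begin{enumerate}
\item[(i)] Let $k$ be sufficiently large, and let $n>k$ and $m\ge k$. Among the extreme points of $\D_{n,m}$ with $k$ non-zero columns, the fraction without loose entries is at most $(4/k)^{n-k}$.
\item[(ii)] As $\min(n,m)\to\infty$, the fraction of all extreme points that have no loose entry tends to $1$ if $n\le m$, and to $0$ if $n>m$.
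\item[(iii)] The fraction of the extreme points of $\D_{n,n}$ that have a loose entry is $(2/\pi+o(1))\,n^{5/2}2^{-n}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), compare the bound $W(n,k)k^{-(n-k)}$ of Lemma~\ref{lm:red} with $B(n,k)\ge(0.3)^{n-k}W(n,k)$. Part (ii) follows from (i), the last sentence of Theorem~\ref{th:count}, and the fact that an $n\times n$ pattern has no fractional row.

For (iii), the extreme points with $n-1$ non-zero columns and a loose entry number
\[
nW(n,n-1)\,\E F=(1/\pi+o(1))\,nW(n,n-1).
\]
By \eqref{eq:ratio}, those with fewer non-zero columns are negligible in comparison. Finally, $nW(n,n-1)/W(n,n)\sim2n^{5/2}2^{-n}$.
\end{proof}

\section{Discussion}\label{sc:disc}

\begin{description}
\item[The role of $\epsilon$:] The whole face lattice of $\D_{n,m}$ is independent of $\epsilon>0$. Given $A$, write its non-zero columns as in \eqref{eq:nf}. For another parameter $\tau'>0$, replace them by
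\[
\frac{(J+\tau'X)\diag(\mu)}{\ip\mu\one+\tau'b}.
\]
This keeps the zero columns, the matrix $X$ and the direction of $\mu$, so it is a bijection between the two polytopes. It also preserves the set of tight constraints at each point, and these sets determine the face lattice.

\item[Values of loose entries:] The fractional entries of patterns are rational, and every rational $p/q\in(0,1)$ occurs. Indeed, $qx_1+x_2+\dots+x_{q+2}=q$ is admissible, and its slice has a vertex with $x_1=p/q$. So no finite set of levels between the minimum and maximum of a column describes the extreme points of all sizes.

\item[Optimisation:] Each extreme point is the unique maximiser of some linear utility. By Corollary~\ref{cr:loose}, the constant mechanisms and the mechanisms without loose entries in $\D_{n,m}$ contain an optimiser of every convex utility if and only if $n\le4$ or $m\le3$.

\item[The two ends of $\theta$:] When $n-m=o(m)$, the growth rate is that of a typical spanned hyperplane, which cuts about $2^m\sqrt m/\pi$ edges. When $n/m\to\infty$, the rate is about $2^m\sqrt{m/(2\pi)}$ per row. This agrees asymptotically with O'Neil's maximum number of edges cut by any hyperplane \cite{ON}.
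\end{description}

\section{Conclusion}\label{sc:conc}

The extreme points of the local differential privacy polytope, for any numbers of inputs, outputs and non-zero columns, are given by spanning lists of vertices in slices of the cube. This settles the cases and the conjecture left open in \cite{HLM}, and it leads to a count that is uniform in $n/m$. When $n-m$ is bounded above, the count is exact up to a factor $1+o(1)$. When $n-m\to\infty$, it is exact only up to a factor $e^{o(n-m)}$, and we have not determined the lower-order terms. The numbers of faces of higher dimension also remain to be found.

\end{document}
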